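# When Better-Trained Agents Reveal Less: Lower Bounds for Population Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population learning model of Kearns and Seung, a learner must approximate a worst-case target from the hypotheses of independent agents, each trained on $m$ examples. Kearns and Seung showed that polynomially many Gibbs agents with $m=1$ suffice for monotone conjunctions under every input distribution, and they expected larger $m$ to help. We show that it can hurt superpolynomially. For every large $n$ we construct a distribution on $\{0,1\}^n$ under which learning monotone conjunctions to error $1/n^2$ takes $O(n^7)$ uniform Gibbs agents if $m=1$, but at least $\exp((\ln n)^{1+c})$ if $m=n$, for a constant $c>0$.

We also show that the set of useful sample sizes can be arbitrary. For every set $\mathcal M$ of positive integers we construct a class of VC dimension at most two, a distribution and a prior with the following property. A polynomial population of Gibbs agents suffices when $m\in\mathcal M$, while for each $m\notin\mathcal M$ two targets at positive distance induce exactly the same distribution on hypotheses. This cannot happen in VC dimension one.

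**Keywords:** population learning, Gibbs algorithm, separation functions, lower bounds, conjunctions

## 1. Introduction

Suppose that many agents learn the same target from independent samples, and that we may inspect their hypotheses but not their data. Would we like the agents to have seen more examples? More examples leave an agent less freedom to differ from the target, so its hypothesis ought to be better evidence. In this paper we show that this reasoning fails, even when each agent simply chooses a consistent conjunction uniformly at random.

The question comes from Kearns and Seung (1995). They measure the evidence in a hypothesis by a *separation function*, and in their Section 4.2 they express two expectations about it. The first is that it increases with the agent sample size $m$. The second is that it becomes polynomial in the accuracy parameter once $m$ passes a threshold that depends only on the class and the distribution. They single out the effect of $m$ as perhaps their most important open problem.

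Two lines of earlier work bear on this question. The first concerns population learning itself. Kearns and Seung prove polynomial bounds for conjunctions and perceptrons at $m=1$, and a bound for thresholds that improves with $m$. Their exponential lower bound for parities concerns agents with too few examples. Nakamura, Takeuchi and Abe (1998) give efficient distribution-free population learners for several simple classes, using suitable agent algorithms and constant $m$. We know of no earlier lower bound in this model that is caused by additional training.

The second line concerns nonmonotone learning curves. The risk of a learner can increase with its sample size (Loog, Viering, & Mey, 2019; Loog & Viering, 2022), and expected posterior probabilities can oscillate (Hart & Rinott, 2022). These results follow one numerical feature of a learner's output. For our purposes that is not enough, because a population learner knows the agent algorithm and can correct its biases. We must make the entire output distributions of two targets nearly or exactly equal.

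### 1.1. Overview of Results

Section 2 recalls the model. Section 3 treats the benign case: in VC dimension one, Gibbs agents have separation at least $\epsilon^2/8$ at every sample size.

Section 4 contains the main result. For monotone conjunctions with the uniform prior, we construct an input distribution under which raising $m$ from $1$ to $n$ raises the population needed for error $1/n^2$ from polynomial to superpolynomial. Hence Theorem 6 of Kearns and Seung has no extension to general $m$ that is polynomial in $n$, $m$ and $1/\epsilon$.

Section 5 shows that in VC dimension two, with a suitable prior and distribution, the sample sizes at which the target can be recovered may form any prescribed set. The set $\{1\}$ gives a single problem that contradicts both expectations above.

The proofs borrow several standard ideas. Making mixtures indistinguishable by matching moments is a familiar method (Lepski, Nemirovski, & Spokoiny, 1999; Wu & Yang, 2016). So is replicating parts of a structure to steer a uniform sampler (Jerrum, Valiant, & Vazirani, 1986). The effect that we exploit in Section 4 is akin to the gap between quenched and annealed averages (Seung, Sompolinsky, & Tishby, 1992). The fixed-point step of Section 5 is a Poincaré–Miranda argument.

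## 2. The Model

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions and $D$ an input distribution. An agent draws $S\sim D^m$, sees the labels given by the target $f$, and outputs a member of the *version space* $VS(S_f)$, the set of consistent functions in $\mathcal F$. A *Gibbs agent* with prior $\pi$ draws its output from $\pi$ conditioned on $VS(S_f)$. We consider only priors that give every version space positive mass, and we make the usual measurability assumptions.

Write $q_f$ for the distribution of the agent's output and $\mathrm{TV}$ for variation distance. The separation function is
$$\sigma(\epsilon,m)=\inf\{\mathrm{TV}(q_f,q_g): D[f\Delta g]\ge\epsilon\}.$$
The population size $\ell_m(\epsilon,\delta)$ is the least number of independent draws from $q_f$ with which some learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every $f\in\mathcal F$. The learner knows $\mathcal F$, $D$, $m$ and the agent algorithm.

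**Lemma 1.**

*(a) If $D[f\Delta g]>2\epsilon$, then $\ell_m(\epsilon,1/3)\ge 1/(3\,\mathrm{TV}(q_f,q_g))$.*

*(b) Suppose that $\sigma(\epsilon,m)\ge s$, and that $k$ of the distributions $q_f$ form an $s/8$-cover of all of them. Then $\ell_m(\epsilon,\delta)=O(s^{-2}\log(2k/\delta))$.*

**Proof:** (a) A successful learner distinguishes $q_f^\ell$ from $q_g^\ell$ with advantage $1/3$, and their distance is at most $\ell\,\mathrm{TV}(q_f,q_g)$.

(b) With the stated number of draws, the minimum distance estimate selects among $k$ distributions one whose distance from $q_f$ is at most three times the best distance plus $s/4$, with probability $1-\delta$ (Yatracos, 1985; Devroye & Lugosi, 2001). This is less than $s$, so the corresponding function has error less than $\epsilon$. □

## 3. A Benign Example: Dimension One

We first extend the threshold argument of Kearns and Seung (their Theorem 5). The extension uses the order structure of classes of VC dimension one, for which see Ben-David (2015).

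**Theorem 1.** *Let $\mathcal F$ have VC dimension one and let $D$ be arbitrary. Then $\sigma(\epsilon,m)\ge\epsilon^2/8$ for every consistent agent when $m\ge2$, and for every Gibbs agent when $m\ge1$.*

**Proof:** Let $R=f\Delta g$ have mass $d\ge\epsilon$, and put $I(h)=\{x\in R:h(x)=f(x)\}$. These sets form a chain, since two incomparable ones, together with $I(f)=R$ and $I(g)=\emptyset$, would shatter two points. They are therefore initial segments of a total preorder on $R$. The statistic $D[I(h)]$ lies in $[0,d]$, so it suffices to show that its means under $q_f$ and $q_g$ differ by at least $d^3/8$.

Run the agent for both targets on the same inputs and random bits, obtaining $h_f$ and $h_g$. If the sample misses $R$, the outputs coincide. Otherwise a sample point lies in $I(h_f)\setminus I(h_g)$. In both cases $I(h_g)\subseteq I(h_f)$. If $m\ge2$, then with probability at least $d^3/3$ a fresh point and the first two sample points all lie in $R$, with the fresh point weakly between the other two. The fresh point then belongs to $I(h_f)\setminus I(h_g)$, as required.

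For a Gibbs agent with $m=1$, let $p_x=\pi[x\in I(h)]$. Take $x,x'\in R$ with $p_x\le p_{x'}$. Changing the label of the example $x$ from $g(x)$ to $f(x)$ raises the probability of $x'\in I(h)$ by $(1-p_{x'})/(1-p_x)$. With the roles of the points exchanged, the increase is $p_x/p_{x'}$. The two increases sum to at least $1/2$ if $p_x$ and $p_{x'}$ lie on the same side of $1/2$, and such pairs have mass at least $d^2/2$. So the means differ by at least $d^2/8$. □

## 4. Conjunctions with Large Agent Samples

Throughout this section $\mathcal F$ is the class of monotone conjunctions of $n$ variables, and the agents use the Gibbs algorithm with the uniform prior.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some distribution $D$ on $\{0,1\}^n$ satisfies*
$$\ell_1(n^{-2},1/3)=O(n^7)\qquad\text{and}\qquad \ell_n(n^{-2},1/3)\ge\exp\big((\ln n)^{1+c}\big).$$

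In proving their Theorem 6, Kearns and Seung show that $\sigma(\epsilon,1)\ge\epsilon/(8n)$ for every $D$. Lemma 1(b) with $k=2^n$ then gives the upper bound. The rest of the section proves the lower bound.

### 4.1. The Mechanism

Identify a conjunction with the set $Z$ of variables that it omits, and an example with the set $x$ of variables that it sets to $0$. The label is $1$ exactly when $x\subseteq Z$. A Gibbs agent thus picks a uniform set $Z$ that contains every positive example and no negative one.

Our targets will differ on two pools of variables, $U$ and $V$. A positive example for the first target forces an element of $V$ into $Z$. This raises the mean of $|Z\cap V|$, and that shift is what makes learning easy at $m=1$.

To cancel the shift we use random negative examples, which lower $|Z\cap V|$. Each is attached to a *group* of auxiliary variables, and the groups are arranged in *blocks*. In each block the agent will exclude one whole group from $Z$. We call this group *closed*. Closing a group disables its negative examples, so the agent prefers to close groups that have many. A positive example that touches a group prevents it from being closed. More negative examples then remain active on average, and $|Z\cap V|$ falls.

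We will use this effect to match all moments of order less than $r$, where $r$ grows with $n$. We first do so in an idealized calculation, and then remove the errors by a fixed-point argument.

### 4.2. The Idealized Moment Problem

Fix $r\ge2$, and set $J=r^2+1$ and $\lambda=1/(60J^4)$. Call a quantity *tame* if its absolute value is at most $2^{r^C}$ for an absolute constant $C$.

Each block has $J$ groups and has type 1 or type 2. We use formal variables $u$ and $v$, and variables $z_{b,1},\dots,z_{b,J-1}$ for each block $b$. Put $s=uv^2$ in blocks of type 1 and $s=u^2v$ in blocks of type 2.

A *jet* is a real power series in $u-1$, $v-1$ and the $z_{b,k}-1$, taken modulo terms of total degree at least $r$. Its norm is the sum of the absolute values of its coefficients. This norm is submultiplicative. If $k$ jets have constant term $1$ and norm at most $t$, their product has norm at most $(1+kt)^r$, and the inverse of each has norm at most $rt^r$. Let $\mathcal J$ be the algebra of jets that are symmetric in the $z$-variables of each block.

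A *pattern* is a vector $j\in\{0,\dots,r\}^J$ with at most $r$ nonzero entries. It records how many variables an example takes from each group of a block. The set $\mathcal P$ of patterns has tame size.

For one block and a pattern $j$, perform the following experiment.

- Draw independent Poisson variables $K_1,\dots,K_J$ with mean $\lambda$.
- Choose the closed group $\tau\in\{k:j_k=0\}$ with probability proportional to $(16/15)^{K_\tau}$.
- Choose a uniform bijection $\varphi:[J]\setminus\{\tau\}\to[J-1]$.

Define the jet
$$\Phi_j=\mathbf E\prod_{k\ne\tau}z_{\varphi(k)}^{\,j_k}\left(\frac{16-z_{\varphi(k)}s}{15}\right)^{K_k}.\tag{1}$$
It lies in $\mathcal J$, has constant term $1$, and is unchanged by permuting the entries of $j$. Its norm is tame, because a Poisson or binomial variable with tame mean has a tame $2r$-th moment.

For a collection of blocks, let $\mathbf j=(j_b)$ consist of independent uniform patterns. With each factor written in the variables of its own block, define
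$$\Psi=\mathbf E\prod_b\Phi_{j_b},\qquad Tw=\Psi^{-1}\,\mathbf E\Big[w(\mathbf j)\prod_b\Phi_{j_b}\Big].$$
Here $w$ is a *weight*, meaning a real function of $\mathbf j$ that is invariant under permuting the groups within each block. We have $T1=1$, and $T$ is multiplicative on weights that depend on disjoint sets of blocks. The constant term of $Tw$ is $\mathbf Ew$.

**Lemma 2.** *Suppose that the number of blocks is tame and that there are at least $r$ of each type. Then there are a tame $H\ge1$ and a linear map $\xi\mapsto w_\xi$ from $\mathcal J$ to weights such that $Tw_\xi=\xi$ and $\|w_\xi\|_\infty\le H\|\xi\|$.*

**Proof:** We first work in one block. For an integer partition $e=(e_1,\dots,e_i)$ with positive parts and sum less than $r$, let $\mu_e$ be the average of $\prod_{k\le i}(z_{\varphi(k)}-1)^{e_k}$ over injections $\varphi:[i]\to[J-1]$. For the empty partition put $\mu_\emptyset=1$.

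All patterns with support $[i]$ give the same joint law of $(K,\tau,\varphi)$ in (1). Expand $\prod_{k\le i}z_k(z_k-1)^{e_k}$ into monomials. All exponents lie between $1$ and $r$, so a combination of the $\Phi_j$ with total absolute coefficient at most $2^r$ equals
$$\mathbf E\Big[\prod_{k\le i}z_{\varphi(k)}(z_{\varphi(k)}-1)^{e_k}\prod_{k\ne\tau}\Big(\frac{16-z_{\varphi(k)}s}{15}\Big)^{K_k}\Big].$$
The lowest-degree part of this jet is $\mu_e$. Multiplying the coefficients by $|\mathcal P|$ and symmetrizing gives a tame weight $w$ on this block with $Tw=\mu_e+\text{higher terms}$.

Next let $y$ be the linear part of $s-1$. The jet $\Phi_{(1,0,\dots,0)}-\Phi_{(0,\dots,0)}$ has constant term $0$ and linear part $\gamma y+\gamma'\mu_{(1)}$, with $\gamma'$ tame. Differentiating (1) in $s$ gives
$$\gamma=(\kappa_{J-1}-\kappa_J)/15,$$
where $\kappa_h=\mathbf EK_\tau$ when $h$ groups are eligible for closing. The appendix shows that $\kappa_J-\kappa_{J-1}\ge\lambda/(30J^2)$, so $1/\gamma$ is tame. Subtracting $\gamma'$ times the weight for $\mu_{(1)}$ and dividing by $\gamma$, we obtain a tame weight on this block with $Tw=y+\text{higher terms}$.

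The two block types give the linear forms
$$y_1=(u-1)+2(v-1),\qquad y_2=2(u-1)+(v-1).$$
The products $y_1^{a_1}y_2^{a_2}\prod_b\mu_{e_b}$ of degree less than $r$ form a basis of $\mathcal J$. The coefficients of $\xi$ in this basis have total absolute value at most $\|\xi\|$, since $u-1=(2y_2-y_1)/3$ and $v-1=(2y_1-y_2)/3$.

For each basis element, take the weights for its nonconstant factors $\mu_{e_b}$. Multiply them by the weights for $y_1$ and $y_2$ on $a_1$ and $a_2$ further blocks of the appropriate types. There are enough blocks because the degree is less than $r$.

Extending linearly gives a map $G$ of tame norm with $TG=I+E$, where $E$ has tame norm and strictly raises the lowest degree. Thus $E^r=0$, and we may take $w_\xi=G\sum_{i<r}(-E)^i\xi$. □

The weights in Lemma 2 may be negative. To obtain probabilities, we divide the required correction among many collections of blocks.

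**Lemma 3.** *For some tame number $B\ge2r$ of blocks, half of each type, there is a probability distribution $\alpha$ on $\mathcal P^B$, invariant under permuting the groups within each block, such that*
$$v\,\mathbf E_{\mathbf j\sim\alpha}\prod_b\Phi_{j_b}=u\Psi.$$

**Proof:** Let $H_0$ be the constant of Lemma 2 for $r$ blocks of each type. Put $M=\lceil4rH_0\rceil$ and $\xi=(u/v)^{1/M}-1$. Since $\|\log(u/v)\|\le2r$, we have
$$\|\xi\|\le e^{2r/M}-1\le1/H_0.$$
So $1+w_\xi$ is nonnegative and has mean $1$, and $T(1+w_\xi)=(u/v)^{1/M}$. Take $M$ disjoint copies of these $2r$ blocks, and let $\alpha$ have the product of the $M$ densities. □

From now on $B$ and $\alpha$ are fixed, and $\mathcal J$, $\Psi$, $H$ and $w_\xi$ refer to all $B$ blocks. Define
$$\mathcal K=\{\xi\in\mathcal J:\ \xi\text{ has constant term }0,\ \|\xi\|\le1/H\}.$$
For $\xi\in\mathcal K$, the density $1+w_\xi$ defines a distribution $\beta_\xi$ on $\mathcal P^B$ with
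$$u\,\mathbf E_{\mathbf j\sim\beta_\xi}\prod_b\Phi_{j_b}=u\Psi(1+\xi).\tag{2}$$

### 4.3. The Input Distribution

Let $m=n$, $N=\lfloor n^{1/3}\rfloor$ and $r=\lfloor(\ln n)^{2c}\rfloor$. The proof uses finitely many tame bounds. We choose $c>0$ small enough that all of them are $n^{o(1)}$.

Choose disjoint sets of variables as follows: $U$, $V$ and $Y$ of size $N$, and for each block $b$ and each $k\in[J]$, a group $W_{b,k}$ of size $N$ and a set $C_{b,k}$ of size $2N$. These use $3N+3NBJ\le n$ variables. The remaining variables belong to no example. With $W=\bigcup W_{b,k}$, the two targets are
$$f=Y\cup W\cup V,\qquad g=Y\cup W\cup U.$$

For $\xi\in\mathcal K$, the distribution $D_\xi$ produces four kinds of examples. All choices of elements are uniform.

- **Noise examples.** For each $(b,k)$, with probability $\lambda/n$, take one element of $W_{b,k}$. Add one element of $U$ and two of $V$ if $b$ has type 1, or two of $U$ and one of $V$ if it has type 2.
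- **$f$-examples.** With probability $1/(nN)$, draw $\mathbf j\sim\alpha$. Take all of $Y$, one element of $V$, and $j_{b,k}$ elements of each $W_{b,k}$.
- **$g$-examples.** With probability $1/(nN)$, do the same with $\beta_\xi$ and $U$ in place of $\alpha$ and $V$.
- **Frame examples.** With the remaining probability, which exceeds $1/2$, take a uniform pair among those that join $C_{b,k}$ to $W_{b,k}$, or $C_{b,k}$ to $C_{b,k'}$ with $k'\neq k$.

Noise and frame examples are negative for both targets. The $f$-examples are positive only for $f$, and the $g$-examples only for $g$. We call these last two kinds *disputed*. Thus
$$D_\xi[f\Delta g]=2/(nN)>2n^{-2}.\tag{3}$$
All estimates below are uniform in $\xi$.

Call $Z$ *regular* if each block $b$ has an index $\tau_b$ such that $Z$ meets $C_{b,\tau_b}$, misses every other $C_{b,k}$, and misses $W_{b,\tau_b}$. A regular set contains no frame example.

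If a sample has at most $r$ disputed examples, its positive examples touch at most $r^2<J$ groups in each block. Their union, together with one element of $C_{b,k}$ for an untouched group in each block, is then regular and consistent. Let the *regular agent* output a uniform regular consistent set on such samples, and a failure symbol on all others.

Given a regular $Z$, restrict it to $U$, $V$ and the groups that are not closed. Label these groups $1,\dots,J-1$ in a uniformly random order within each block, and call the result $Z^\circ$. It is a subset of a fixed union of $2+B(J-1)$ pools, each of size $N$.

Let $\mathcal E_f$ be the event that the sample has at least one $f$-example and at most $r$ disputed examples. Let $\nu_f$ be the law of $Z^\circ$ for the regular agent with target $f$, conditioned on $\mathcal E_f$. Define $\mathcal E_g$ and $\nu_g$ in the same way.

**Lemma 4.** $\ \mathrm{TV}(q_f,q_g)\le\mathrm{TV}(\nu_f,\nu_g)+2N^{-r}+\exp(-n^{\Omega(1)})$.

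**Proof:** The probability of more than $r$ disputed examples is at most $(2/N)^{r+1}/(r+1)!\le N^{-r}$. There are $n^{2/3+o(1)}$ frame examples, so all of them appear except with probability $\exp(-n^{\Omega(1)})$.

Outside these two exceptional events, an irregular consistent set misses $\bigcup_kC_{b,k}$ for some block $b$. Fix an untouched group $k$ of that block. Deleting $W_{b,k}$ from the set and adding any nonempty subset of $C_{b,k}$ preserves consistency. This gives $2^{2N}-1$ images, and each image has at most $2^N$ preimages. So the Gibbs output is irregular with probability at most $B2^{1-N}$. We may therefore replace the Gibbs agent by the regular agent, within the stated error.

The failure symbol has the same probability under both targets. Consider next the samples that do not fail and have no positive example. Their disputed examples are negative and contain $Y$, on which there is no other constraint. Deleting those examples changes the output law by at most $2^{-N}$. After deletion the output law depends only on the noise examples. Since $f$-examples and $g$-examples have equal total probability, this case then contributes equally under the two targets.

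Finally, $\mathcal E_f$ and $\mathcal E_g$ have equal probability. On either event $Y\subseteq Z$, the parts of $Z$ in the sets $C_{b,\tau_b}$ are independent uniform nonempty subsets, and the unused variables are uniform. The law of $Z$ is also invariant under permuting the indices $k$ within each block. Hence $Z$ can be generated from $Z^\circ$ by a random map that does not depend on the target. □

### 4.4. Matching the Moments Exactly

For a coordinate $i$ of $Z^\circ$, let $\chi_i$ be $1$ if $i\in Z^\circ$ and $-1$ otherwise. Let $\zeta_i$ be the formal variable of its pool, namely $u$, $v$ or some $z_{b,k}$. Define
$$\Gamma_f=\mathbf E_{\nu_f}\prod_i\big(1+(\zeta_i-1)\chi_i\big)\in\mathcal J,\tag{4}$$
and define $\Gamma_g$ similarly.

Let $L$ count, with multiplicity, the elements of $U\cup V\cup W$ in the noise and disputed examples of the sample. On $\mathcal E_f$ or $\mathcal E_g$, it is at most $r(1+Br^2)$ plus four times the number of noise examples. Given the disputed examples, the latter number is binomial with mean at most $2\lambda BJ$. Therefore, conditioned on either event,
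$$\mathbf E(1+L)^{2r}\text{ is tame},\qquad \Pr[L>N^{1/4}]\le\exp(-n^{\Omega(1)}).\tag{5}$$

Given the sample, the closed groups and the labeling, the density of $Z^\circ$ with respect to the uniform distribution depends on at most $L$ coordinates. We call this conditional law a *component*. Its Fourier coefficients have absolute value at most $1$, so its jet (4) has norm at most $(1+L)^r$.

**Lemma 5.** *For large $n$, some $\xi\in\mathcal K$ gives $\Gamma_f=\Gamma_g$.*

**Proof:** We have $\Pr[\mathcal E_f]\ge1/(2N)$, and the probability of two or more disputed examples is at most $2/N^2$. So given $\mathcal E_f$, there is exactly one disputed example except with probability $4/N$.

In that case its pattern has law $\alpha$. Independently, the numbers $K_{b,k}$ of noise examples are multinomial. By Poisson approximation they are within $n^{-1+o(1)}$ in variation distance of independent Poisson variables with mean $\lambda$. Given the pattern and these counts, the noise examples and the disputed example are pairwise disjoint except with probability at most $L^2/N$.

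Suppose that they are disjoint. Each noise example outside the closed groups multiplies the number of consistent sets by $15/16$. The closed groups are therefore independent across blocks and have the law used in (1). Given the closed groups, the expectation (4) factors:

- A free coordinate contributes $1$.
- A coordinate $i$ forced into $Z$ contributes $\zeta_i$.
- A noise example in a group with variable $z$ contributes $(1-zs/16)/(15/16)$.

This is $v$ times the product over blocks of the expressions inside (1).

We have thus coupled the conditional jet given the sample with a random jet whose mean is $u\Psi$, by Lemma 3. The two differ with probability at most $N^{-1+o(1)}$, and their norms have tame second moments. The Cauchy–Schwarz inequality gives the first of the bounds
$$\|\Gamma_f-u\Psi\|\le N^{-1/2+o(1)},\qquad \|\Gamma_g-u\Psi(1+\xi)\|\le N^{-1/2+o(1)}.$$
The second follows in the same way from (2).

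Now consider the map
$$\xi\longmapsto\xi+(u\Psi)^{-1}(\Gamma_f-\Gamma_g).$$
It is continuous, because $D_\xi$ is affine in $\xi$ and the probabilities of $\mathcal E_f$ and $\mathcal E_g$ do not depend on $\xi$. Its values lie in $\mathcal J$ and have constant term $0$. Since $\|(u\Psi)^{-1}\|$ and $H$ are tame, their norms are at most $N^{-1/2+o(1)}\le1/H$. The map therefore sends the compact convex set $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which $\Gamma_f=\Gamma_g$. □

### 4.5. From Moments to Population Size

**Proof of Theorem 2:** Take $D=D_\xi$ with $\xi$ from Lemma 5.

The laws $\nu_f$ and $\nu_g$ are invariant under permutations within each pool. A Fourier coefficient $\mathbf E\prod_{i\in A}\chi_i$ thus depends only on the vector $t=(t_p)$ of the sizes of the intersections of $A$ with the pools. There are $N_t=\prod_p\binom N{t_p}$ sets with a given $t$, and the corresponding coefficient in (4) is $N_t$ times this Fourier coefficient. So the two densities have the same Fourier part of degree less than $r$. It remains to bound their parts of degree at least $r$.

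Each density is an average of components, and we may symmetrize each component within the pools. Suppose that a component depends on $L_p$ coordinates of pool $p$, and put $L_t=\prod_p\binom{L_p}{t_p}$. After symmetrization, its Fourier coefficients of type $t$ have absolute value at most $L_t/N_t\le(L/N)^{|t|}$. If $L\le N^{1/4}$, its high-degree part has squared $L^2$ norm at most
$$\sum_{|t|\ge r}\frac{L_t^2}{N_t}\le\sum_{d\ge r}\binom Ld\Big(\frac LN\Big)^d\le\sum_{d\ge r}\frac{N^{-d/2}}{d!}\le N^{-r/2}.$$
Its $L^1$ norm is then at most $N^{-r/4}$.

For any $L$, the high-degree part has $L^1$ norm at most $1+(1+L)^r$. By (5) and Cauchy–Schwarz, the components with $L>N^{1/4}$ contribute $\exp(-n^{\Omega(1)})$ in total. With Lemma 4, this gives
$$\mathrm{TV}(q_f,q_g)=O(N^{-r/4})=\exp\big(-\Omega((\ln n)^{1+2c})\big).$$
The theorem follows from (3) and Lemma 1(a). □

## 5. Prescribing the Useful Sample Sizes

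For Gibbs agents and any two targets,
$$\pi(\{f\})\,D[f\Delta g]\le\mathrm{TV}(q_f,q_g)\le m\,D[f\Delta g].\tag{6}$$
Indeed, samples that miss $f\Delta g$ give the same output law under both targets. Samples that meet it yield the output $f$ with probability at least $\pi(\{f\})$ under target $f$, and never under target $g$.

In particular, the separation is positive for a finite class with the uniform prior. For infinite classes it can vanish, and it can do so at whichever sample sizes we choose.

**Theorem 3.** *For every set $\mathcal M$ of positive integers there are a countable class of VC dimension at most two, a distribution $D$ and a prior $\pi$ for which Gibbs agents satisfy the following.*

*(a) If $m\in\mathcal M$, then $\sigma(\epsilon,m)=\Omega(\epsilon^{19}/m^6)$, and $\ell_m(\epsilon,\delta)$ is bounded by a polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$.*

*(b) If $m\notin\mathcal M$, then two targets at positive distance induce the same distribution on hypotheses. Hence $\ell_m(\epsilon,1/3)=\infty$ for all sufficiently small $\epsilon$, depending on $m$.*

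### 5.1. The Construction

We identify concepts with their sets of positive points. For each $i\notin\mathcal M$ we build a *gadget* on its own set of points $R=\{a_k,a'_k:k\ge0\}$. Its concepts are
$$A=\{a_0,a_1,\dots\},\qquad h_k=\{a_0,\dots,a_k,a'_{k+1}\}\quad(k\ge0),\qquad h_*=\{a_0,a'_0\},$$
together with the mirror images $A'$ and $h'_k$, obtained by exchanging primed and unprimed points.

Put $\eta=10^{-6i}$ and $\omega=\eta^2$. The prior masses are
$$\pi(h_*)=100\omega,\qquad\pi(h_k)=\pi(h'_k)=10^{-k}\omega,\qquad\pi(A)=\pi(A')=0.$$
The input masses are $D(a_0)=D(a'_0)=\eta$ and, for $k\ge1$,
$$D(a_k)=D(a'_k)=10^{1-k}t_k\eta,\qquad t_k\in\big[\,1/400,\ 5^{k-1}/25\,\big].$$
The parameters $t_k$ will be chosen below. For any choice, $\sum_{k\ge1}D(a_k)\le0.08\eta$ and $D[R]\le3\eta$.

The class consists of the concepts of all gadgets and the empty concept. The empty concept receives the remaining prior mass, which exceeds $1/2$. One further point, which belongs to no concept, receives the remaining input mass. Every version space has positive mass, since a finite sample labeled by $A$ is consistent with $h_k$ for all large $k$, and likewise for $A'$.

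A shattered triple must lie inside some concept. Up to mirror image, it therefore has one of two forms.

- It is $\{a_p,a_q,a_s\}$ with $p<q<s$. Then every concept containing $a_q$ and $a_s$ also contains $a_p$.
- It is $\{a_p,a_q,a'_{k+1}\}$ with $p<q\le k$. Then the only concept containing $a_q$ but not $a_p$ is $h'_{q-1}$, which omits $a'_{k+1}$.

So the VC dimension is at most two.

### 5.2. Cancellation at One Sample Size

Within a gadget, define
$$X_k=\mathbf E_S\left[\frac{\mathbf 1\{S\cap R\ne\emptyset,\ h_k\in VS(S_A)\}}{\pi(VS(S_A))}\right],$$
and let $Y_k$ be the same expression with $A'$ in place of $A$. Samples that miss $R$ are labeled identically by the two targets, so
$$q_A(h_k)-q_{A'}(h_k)=\pi(h_k)(X_k-Y_k).\tag{7}$$

**Lemma 6.** *The parameters can be chosen so that, in every gadget $i$, we have $q_A=q_{A'}$ at $m=i$.*

**Proof:** Fix a gadget, let $m=i$, and put $\rho=m\eta/\omega$. The probability that the sample has exactly one point in $R$, and that this point is $x$, lies between $0.99\,mD(x)$ and $mD(x)$. Samples with no positive example leave the empty concept in the version space. They contribute at most $6m\eta=6\omega\rho$ to $X_k$ or $Y_k$.

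Under $A'$, the only positive example consistent with $h_k$ is $a'_{k+1}$. When this example is present and $h_k$ is consistent, the version space has mass between $10^{-k}\omega$ and $(10/9)10^{-k}\omega$. Hence
$$t_{k+1}/2\le Y_k/\rho\le t_{k+1}+6\omega.\tag{8}$$

Under $A$, a lone $a_0$ leaves mass $(100+10/9)\omega$, and so contributes between $\rho/200$ and $\rho/100$ to $X_k$. A lone $a_j$ with $1\le j\le k$ leaves $h'_{j-1}$ in the version space, and contributes at most $t_j\rho$.

Now consider samples with at least two points in $R$, counted with multiplicity, whose positive example of largest index is $a_j$. They have probability at most $3m^2\eta D(a_j)$. Each negative example eliminates at most one of $h_j,h_{j+1},\dots$, so the version space has mass at least $10^{1-j-m}\omega$. Since $3m\eta10^m\le10^{-4}$, these samples contribute at most $10^{-4}t_j\rho$ if $j\ge1$, and at most $10^{-4}\rho$ if $j=0$. Only $j\le k$ can contribute. Altogether,
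$$\frac1{200}\le\frac{X_k}\rho\le2\Big(\frac1{100}+\sum_{j=1}^kt_j\Big)\le\frac{5^k}{50}.\tag{9}$$

By (8) and (9), $X_k-Y_k\ge0$ when $t_{k+1}$ is at the lower end of its interval, and $X_k-Y_k\le0$ when it is at the upper end. This holds for all values of the other parameters.

In all gadgets simultaneously, map $t_{k+1}$ to the point of its interval nearest to $t_{k+1}+X_k-Y_k$. The product of the intervals is compact and convex. The input masses have a summable bound, so $D$ depends continuously in variation distance on the parameters. By (7) the map is continuous, and the Schauder–Tychonoff theorem gives a fixed point. The signs at the endpoints force $X_k=Y_k$ there for every $k$.

The mirror symmetry of a gadget preserves $D$ and $\pi$ and exchanges $A$ with $A'$. It therefore gives $q_A(h'_k)=q_{A'}(h'_k)$. It fixes every other concept of positive prior mass, so those too have equal probability under the two targets. □

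### 5.3. Separation at Every Other Sample Size

Fix the parameters from Lemma 6.

**Lemma 7.** *In gadget $i$, we have $\mathrm{TV}(q_A,q_{A'})\ge\eta^3$ for every $m\ne i$.*

**Proof:** If $m>3/\eta$, the sample contains $a_0$ with probability greater than $3/4$. The value of the hypothesis at $a_0$ then shows that the distance is at least $1/2$. So assume $m\le3/\eta$.

Let $\theta=1-D[R]$, and split $X_0-Y_0$ according to the number $j$ of sample points in $R$. A positive example confines the version space to the gadget, and the points outside $R$ are then irrelevant. Samples with a positive example thus contribute $\sum_{j\ge1}\binom mj\theta^{m-j}d_j$, where the $d_j$ do not depend on $m$.

Under $A$, a $j$-tuple from $\{a_0,a'_0\}$ that uses both points is consistent with $h_0$ and leaves mass $10\omega/9$. Under $A'$, consistency with $h_0$ requires the tuple to avoid both points, and leaves mass at least $\omega$. So for $j\ge2$,
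$$d_j\ge\frac{0.9(2^j-2)\eta^j-(0.16\eta)^j}{\omega}\ge\frac{(2\eta)^j}{4\omega}.$$
Samples without a positive example alter the coefficient $d_j$ by at most $2(2\eta)^j$. This is $4\eta$ for $j=1$, and at most $8\omega d_j$ for $j\ge2$. Define
$$Q_m=\frac{X_0-Y_0}{m\theta^{m-1}},\qquad P_m=\sum_{j\ge2}\frac1j\binom{m-1}{j-1}\theta^{1-j}d_j.$$
Then $|Q_m-d_1-P_m|\le4\eta+8\omega P_m$.

Let $m_1<m_2$ be $m$ and $i$ in increasing order. Comparing term by term,
$$P_{m_1}\le\frac{m_1-1}{m_2-1}P_{m_2}\le\Big(1-\frac1i\Big)P_{m_2}.$$
Also $P_{m_2}\ge d_2/2\ge1/2$. It follows that
$$Q_{m_2}-Q_{m_1}\ge\Big(\frac1i-16\omega\Big)P_{m_2}-8\eta\ge\frac1{4i}.$$
Since $Q_i=0$, we have $|Q_m|\ge1/(4i)$. Finally $\theta^{m-1}\ge e^{-10}$, so (7) gives
$$|q_A(h_0)-q_{A'}(h_0)|\ge e^{-10}\omega/(4i)\ge\eta^3.\qquad\square$$

**Proof of Theorem 3:** Part (b) follows from Lemma 6 and Lemma 1(a).

For (a), let $m\in\mathcal M$ and $D[f\Delta g]\ge\epsilon$. We may assume $D[f]\ge\epsilon/2$, so that $f$ belongs to a gadget with $\eta\ge\epsilon/6$. Put $\gamma=(\epsilon/6)^3/(4m)$. If $f$ or $g$ has prior mass at least $\gamma^6/9$, then (6) gives the required separation.

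Any concept of smaller prior mass is within distance $\gamma$ of the empty concept, or of the $A$ or $A'$ of its own gadget. This is clear if its gadget has $3\eta\le\gamma$. Otherwise that gadget has $\omega>\gamma^2/9$. The concept is then $A$, $A'$, or some $h_k$ or $h'_k$ with $10^{-k}<\gamma^4$, in which case $D[h_k\Delta A]\le2^{-k}<\gamma$.

Replace $f$ and $g$ by such approximations $\tilde f$ and $\tilde g$. They are distinct, and $\tilde f$ is the $A$ or $A'$ of the gadget of $f$. If $\tilde g$ belongs to the same gadget, Lemma 7 gives $\mathrm{TV}(q_{\tilde f},q_{\tilde g})\ge\eta^3$.

Otherwise, consider the event that the output belongs to the gadget of $f$. Under $\tilde f$ it has probability at least $\eta$. Under $\tilde g$ it requires a sample with no positive example, so its probability is at most twice the prior mass of the gadget, which is at most $206\eta^2$. The distance is again at least $\eta^3$.

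In both cases (6) gives
$$\mathrm{TV}(q_f,q_g)\ge\eta^3-2m\gamma\ge(\epsilon/6)^3/2.$$
This proves the bound on $\sigma$. For every $s\le1/2$ the class has an $s$-cover under $D$ of size $O(\log^2(1/s))$. The bound on the population size now follows from (6) and Lemma 1(b). □

### 5.4. Remarks on the Construction

The prior in Theorem 3 is not uniform, but the same example can be presented with a uniform choice of parameter. Give each concept a subinterval of $[0,1]$ whose length is its prior mass, and give each $A$ and $A'$ a single parameter value. To make the functions distinct, add to each one a private positive point outside the support of $D$. Such a point lies in no shattered pair. Given the underlying concept, the parameter of the output is independent of the target. The bound on the VC dimension and the separation function are therefore preserved.

With $\mathcal M=\{1\}$, agents with one example each can be combined to any accuracy, and agents with any larger number cannot. With $\mathcal M=\emptyset$, no sample size suffices. By Theorem 1, dimension two is the least in which either can occur.

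## 6. Future Research

- **The size of the gap for conjunctions.** Theorem 2 gives a superpolynomial lower bound, while (6) and Lemma 1(b) give an exponential upper bound. We do not know whether an exponential population is ever necessary at inverse polynomial error.

- **Constant agent sample size.** Our construction needs the agents to see every frame example. It leaves open whether conjunctions have polynomial population size for each fixed $m\ge2$.

- **Conditions for monotonicity.** Both constructions tune the input distribution and concern worst-case targets. It would be useful to find natural conditions on $(\mathcal F,D,\pi)$ under which the separation function does increase with $m$.

## Technical Appendix

We prove the estimate $\kappa_J-\kappa_{J-1}\ge\lambda/(30J^2)$ used in Lemma 2.

Let $X$ be the sum of the counts $K_k$ over the $h$ eligible groups, a Poisson variable with mean $h\lambda$. If $X=1$, the group with nonzero count is closed with probability
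$$\frac{16/15}{16/15+h-1}=\frac{16}{15h+1}.$$
Therefore
$$\kappa_h=\frac{16h\lambda e^{-h\lambda}}{15h+1}+\mathbf E\big[K_\tau\mathbf 1\{X\ge2\}\big].$$
The second term lies between $0$ and $\mathbf E[X(X-1)]=(h\lambda)^2$. Dropping the factor $e^{-h\lambda}$ raises the first term by at most $(h\lambda)^2$. So $\kappa_h$ is within $(h\lambda)^2$ of $16h\lambda/(15h+1)$. Since $\lambda=1/(60J^4)$,
$$\kappa_J-\kappa_{J-1}\ge\frac{16\lambda}{(15J+1)(15J-14)}-2J^2\lambda^2\ge\frac{\lambda}{15J^2}-\frac{\lambda}{30J^2}=\frac{\lambda}{30J^2}.$$
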